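\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[font={small}]{caption}
\usepackage{natbib}
\usepackage{tikz}

\newcommand{\Reals}{\mathbb{R}}
\DeclareMathOperator{\st}{st}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\bibpunct{(}{)}{;}{a}{}{,}

\title{The tight upper bound on knots\\ in neural networks with narrow layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $\Reals\to\Reals^p$ network with $n_i$ rectified linear units in hidden layer $i$ has at most $\prod_i(n_i+1)-1$ knots. This bound is known not to be tight once a hidden layer other than the last has only two neurons. We derive a smaller bound that accounts for such layers, and we show that it is attained for a class of architectures that includes every nonincreasing or hourglass sequence of widths $n_i\ge2$. For all other widths $n_i\ge 2$, we determine the maximum to within a factor of $9/8$ for each string of width-two layers. In particular, networks of width two have a maximum of exactly $2,6,18,44,114,270,\dots$ knots. The growth rate is $\sqrt6$ per layer, where earlier bounds gave a rate between $2$ and $\sqrt7$. We also find the exact maximum number of knots over all layered architectures with $N$ neurons, for every $N\ge8$. An explicit example illustrates the construction.
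\end{abstract}

\section{Introduction}

A neural network with rectified linear unit activations computes a linear spline, and the number of knots of that spline is a basic measure of what the network can express. Depth is known to make this number grow exponentially \citep{Montufar14,Telgarsky15,Arora18}. Exact counts are much rarer than growth estimates, even for a single input.

The principal exact result is due to \citet{Chen16}; see also \citet{Serra18}. Let $m(w)$ be the largest number of knots of an $\Reals\to\Reals^p$ network whose hidden widths are $w=(n_1,\dots,n_l)$. In product form, Chen's theorem reads
\begin{equation}\label{eq:chen}
 m(w)\le\prod_{i=1}^l(n_i+1)-1 .
\end{equation}
For $l\ge2$, Chen proves that equality holds if and only if $n_1,\dots,n_{l-1}\ge3$ and $n_l\ge2$.

In this paper we treat layers of width two. They occur whenever a network has a two-dimensional bottleneck. They also cannot be avoided if one asks how to arrange a given number of neurons. Two neurons placed in layers of width three multiply the number of linear pieces by $4^{2/3}\approx2.52$ on average. For width two, the tent map of \citet{Telgarsky15} gives a factor of $2$ per layer, and \citet{Fan23} bound the factor by $\sqrt7\approx2.65$. These results leave open which width is better.

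To state our bound, call a maximal string of consecutive width-two layers among layers $1,\dots,l-1$ a \emph{run}. Divide $w$ into \emph{blocks}: each run is one block, and each remaining layer is one block. Give every block two numbers as follows, where $k$ is an integer.
\begin{center}
\begin{tabular}{l|cc}
block & $a$ & $b$\\ \hline
a layer of width $n$ that is not in a run & $n$ & $n+1$\\
a run of length $1$ & $2$ & $2$\\
a run of length $2k$, $k\ge1$ & $(6\cdot6^k-6)/5$ & $6^k$\\
a run of length $2k+3$, $k\ge0$ & $(86\cdot6^k-6)/5$ & $14\cdot6^k$
\end{tabular}
\end{center}
Number the blocks from the input onward, and put
\begin{equation}\label{eq:M}
 M(w):=\sum_j a_j\prod_{i<j}b_i .
\end{equation}
If there are no runs, this is the right side of~\eqref{eq:chen}. We call $w$ \emph{regular} if it has at most one run, or if its last run has length at least two and all its other runs have even length. Widths that are nonincreasing, or nonincreasing and then nondecreasing, are regular.

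The following three theorems are our main results.

\begin{theorem}\label{thm:bound}
Let $n_i\ge2$ for all $i$. If $w$ is regular, then
\begin{equation}\label{eq:bound}
 m(w)\le M(w).
\end{equation}
In general, if $w$ has $h$ runs and $\Pi_j\ge4$ is the product of $n_i+1$ over the layers between runs $j$ and $j+1$, then
\begin{equation}\label{eq:general}
 m(w)+1\le\bigl(M(w)+1\bigr)\prod_{j=1}^{h-1}\Bigl(1+\frac1{2\Pi_j}\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:tight}
If $n_i\ge2$ for all $i$, then $m(w)\ge M(w)$. In particular, \eqref{eq:bound} is tight for every regular architecture.
\end{theorem}

\begin{theorem}\label{thm:budget}
Let $N\ge8$. Over all depths and all widths $n_i\ge1$ with $\sum_i n_i=N$,
\[
 \max_w\, m(w)+1=
 \begin{cases}
 3\cdot4^{(N-2)/3} & \text{if } N\equiv2\pmod3,\\
 19\cdot4^{(N-6)/3} & \text{if } N\equiv0\pmod3,\\
 115\cdot4^{(N-10)/3} & \text{if } N\equiv1\pmod3.
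 \end{cases}
\]
The maximum is attained by layers of width three followed by one, three, or five layers of width two, respectively.
\end{theorem}

Section~\ref{sec:overview} describes the networks and the plane figures on which we count knots. Theorem~\ref{thm:bound} is proved in Section~\ref{sec:upper}, and Theorems~\ref{thm:tight} and~\ref{thm:budget} in Section~\ref{sec:tight}. Section~\ref{sec:example} gives the explicit narrow networks on which the construction rests, and Section~\ref{sec:conclusion} lists what remains open.

\section{Overview of networks and plane figures}\label{sec:overview}

We first fix the network model. We then introduce five classes of figures, and describe how a layer acts on them.

\subsection{Description of the networks}

Let $\sigma(x):=\max(0,x)$, applied to vectors coordinatewise.

\begin{definition}
A \emph{network} of architecture $w=(n_1,\dots,n_l)$ is a map
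\[
 G=A_{l+1}\circ\sigma\circ A_l\circ\dots\circ\sigma\circ A_1,
\]
where each $A_i$ is affine and $A_i$ takes values in $\Reals^{n_i}$ for $i\le l$. A \emph{knot} of $G$ on a line is a point near which the restriction of $G$ to that line is not affine.
\end{definition}

Our upper bounds hold for every output dimension, and our constructions have one output. We write $(n,w)$ for $w$ with a layer of width $n$ placed in front, and $2^{[r]}$ for $r$ layers of width two. On each linear piece of the first layers of a network, the remaining layers see a segment. Hence
\begin{equation}\label{eq:submult}
 m(w,w')+1\le(m(w)+1)(m(w')+1).
\end{equation}

\subsection{Edges, cups, and Ws}

The output of a layer of width two traces a polygonal curve in the first quadrant. We will cover such curves by a few standard shapes.

An \emph{edge} is an open segment, ray, or line in the plane. A \emph{figure} is a finite list of edges, with repetitions allowed. For a network $G$ with two inputs, $\kappa_G(F)$ is the sum, over the edges of $F$, of the number of knots of $G$ on the edge. The \emph{steepness} $\st$ of a segment is the absolute value of its slope.

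\begin{definition}
Let $P_0=(x_0,0)$, $Q_0=(0,y_0)$, $P=(x_1,0)$, and $Q=(0,y_1)$ lie on the positive half-axes.

The \emph{cup} with corners $P_0,Q_0$ has three edges: the ray of the $y$-axis above $Q_0$, the \emph{middle edge} $Q_0P_0$, and the ray of the $x$-axis to the right of $P_0$.

A \emph{W} with corners $P,Q$ has four edges: the $y$-ray above $Q$, two segments $QV$ and $VP$, and the $x$-ray to the right of $P$. Here $V$ is in the open first quadrant, both segments have negative slope, and $\st(QV)<\st(VP)$. The first two edges form the \emph{$y$-arm}, and the last two form the \emph{$x$-arm}.

The cup is \emph{below} the W if $x_0<x_1$ and $y_0<y_1$. It is \emph{flat} if, in addition, $y_0/x_0<\st(QV)$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\draw[gray] (0,3.3)--(0,0)--(4.6,0);
\draw[thick,<->] (-0.04,3.3)--(-0.04,0.5)--(2,-0.04)--(4.6,-0.04);
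\draw[thick,blue,<->] (0.04,3.3)--(0.04,2.5)--(2.5,1.3)--(3,0.04)--(4.6,0.04);
\node[left] at (0,0.5) {$Q_0$}; \node[below] at (2,0) {$P_0$};
\node[left] at (0,2.5) {$Q$}; \node[below] at (3,0) {$P$};
\node[above right] at (2.5,1.3) {$V$};
\end{tikzpicture}
\caption{A W (blue) and a flat cup (black).}
\end{figure}

We define $S(w)$, $T(w)$, $K(w)$, $H(w)$, and $X(w)$ as the maximum of $\kappa_G(F)$ over networks $G$ of architecture $w$ and figures $F$ in the following respective classes.
\begin{itemize}
\item[$S$:] One edge. Thus $S(w)=m(w)$.
\item[$T$:] A cup.
\item[$K$:] A \emph{convex arc}: a polygonal arc with at most four edges that always turns in the same direction, through a total angle less than $\pi$.
\item[$H$:] A W and a flat cup (seven edges).
\item[$X$:] A W, a second copy of its $y$-arm, and three cups below it (fifteen edges). Two of the cups are copies of one flat cup, which satisfies
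\begin{equation}\label{eq:X}
 \st(VP)<y_1/x_0 .
\end{equation}
\end{itemize}
An affine map can be absorbed into $A_1$, so each maximum also bounds the affine images of its class. For every $w$,
\begin{equation}\label{eq:basic}
 2S\le T\le3S,\qquad K\le T+S .
\end{equation}
For the first inequality, take a univariate network $G_0$ with $S$ knots, all greater than $1$, and evaluate $G_0(x+y)$ on the cup with $x_0=y_0=1$. The second is immediate. The last holds because three consecutive edges of a convex arc lie on an affine image of a cup.

\subsection{The action of one layer}

Each first-layer neuron switches along a line. A point where such a line meets an edge is a \emph{crossing}, and the crossings cut the edges into \emph{pieces}. A knot is witnessed by three nearby noncollinear points of the graph, so a small perturbation of $G$ cannot decrease $\kappa_G(F)$. We therefore assume that the first layer is generic. In particular, its lines avoid the vertices of $F$, are parallel neither to each other nor to an edge, and do not meet each other on an edge.

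Along a cup or a convex arc, an affine function has at most two intervals of monotonicity, so a line crosses it at most twice. A line of positive slope is the zero set of a function that is monotone along every cup and every W. A line of negative slope is the zero set of an affine function $f$ that increases in both coordinates. We call this line \emph{full} for a W if
\[
 f(P)<0,\qquad f(Q)<0,\qquad f(V)>0 .
\]
A full line crosses all four edges of the W. It crosses both rays, but not the middle edge, of each cup below the W. A line that is not full crosses the W at most twice.

Now let $G$ have architecture $(2,w)$. Let $u,v$ be the inputs to its first two rectified linear units, and write $G=G_1(\sigma(u),\sigma(v))$, where $G_1$ has architecture $w$. Number the quadrants of the $(u,v)$-plane I--IV as usual. The first layer keeps the pieces in I, projects those in IV to the $u$-axis, and projects those in II to the $v$-axis. These pieces are \emph{live}; on pieces in III the network is constant. Let $\|F\|$ be the total number of knots of $G_1$ on the images of the live pieces of $F$. Then
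\begin{equation}\label{eq:step}
 \kappa_G(F)\le\#\{\text{crossings of }F\}+\|F\| .
\end{equation}
Suppose that the images can be assigned to edges of a figure $F'$ that contain them, with images assigned to the same edge pairwise disjoint. We then say that $F'$ \emph{covers} them, and we have $\|F\|\le\kappa_{G_1}(F')$.

An edge with three live pieces passes through II, I, and IV, and its image is covered by a cup. Writing $S,T,\dots$ for the values at $w$, we conclude that
\begin{equation}\label{eq:edge}
 \text{an edge $e$ with $0$, $1$, or $2$ crossings has }\|e\|\le S,\ 2S,\text{ or }T,\text{ respectively.}
\end{equation}

\section{Upper bound on the number of knots}\label{sec:upper}

The bound~\eqref{eq:chen} allows every neuron to cut every existing piece. After a layer of width two this is impossible, because a line crosses a cup at most twice. That observation underlies Corollary~1 of \citet{Chen16}. \citet{Fan23} use it to show that two layers of width two give at most seven pieces, which yields the rate $\sqrt7$. In a different model, where the input is also fed to later layers, narrow layers need not cause a loss \citep{Plonka22}.

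We follow the five classes through one layer at a time. The first lemma handles the layers after the last run.

\begin{lemma}\label{lem:parity}
For every architecture, $T(w)\le2\bigl(\prod_i(n_i+1)-1\bigr)$.
\end{lemma}

\begin{proof}
Subdivide the cup layer by layer, cutting a piece whenever the input to a neuron takes both signs on it. Call a stage with $R$ pieces \emph{closed} if $R$ is odd and the current layer's output is given by one and the same affine map of the plane on the two unbounded pieces. The initial stage, with $R=3$, is closed.

Consider a neuron that follows a closed stage. If it cuts both unbounded pieces, then on these pieces its input is one affine function vanishing at a point of each positive half-axis. It therefore has the same sign at both far ends. Since $R$ is odd, the neuron cannot cut all $R$ pieces. If it cuts exactly $R-1$ pieces, it has the same sign at both far ends: either it cuts both unbounded pieces, or it misses one of them and changes sign an even number $R-1$ of times.

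Thus, if all $n$ neurons of the next layer cut $R-1$ pieces, the next stage is closed and has $(R-1)(n+1)+1$ pieces. Otherwise it has at most $(R-1)(n+1)$ pieces. Any later layer of width $n_i$ multiplies the number of pieces by at most $n_i+1$. At the end there are at most $2\prod_i(n_i+1)+1$ pieces on the three edges, which proves the claim.
\end{proof}

In Lemmas~\ref{lem:cup}--\ref{lem:recursion}, the first layer has width two, and $S,T,K,H,X$ are the values for the remaining layers.

\begin{lemma}\label{lem:cup}
Every cup $C$ satisfies $\|C\|\le\max\{6S,H,T+K\}$. If its middle edge is not crossed, then $\|C\|\le2T$.
\end{lemma}

\begin{proof}
We work in the $(u,v)$-plane. Orient the cup, and let its edges $e_1,e_2,e_3$ have directions $d_1,d_2,d_3$. Then $d_2$ is a positive combination of $d_1$ and $d_3$.

There are at most three pieces in I. Since $u$ has at most two intervals of monotonicity, two copies of the $u$-axis cover the images of the pieces in IV. The same holds for II and the $v$-axis. Hence $\|C\|\le6S$, unless all three edges meet I and both copies of each axis are needed. Assume this is so. Then at least two edges meet both I and IV, and at least two meet both I and II. The cup thus crosses each positive half-axis twice, on different edges, and has no other crossings. Up to exchanging $u$ and $v$, it visits the quadrants in one of two orders.

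The first order is I, IV, I, II, I. The first vertex is then in IV and the second in II. Because both copies of each axis are needed, $u$ reverses direction at the first vertex and $v$ at the second. The signs of $d_1,d_2,d_3$ are therefore $(+,-)$, $(-,+)$, $(+,-)$. This contradicts the relation among the directions.

The second order is II, I, IV, I, II. One vertex is in IV. The other, $V$, is in I, since every edge meets I. Reversing the orientation if necessary, $e_1$ crosses the $v$-axis at a point $Q_0$ and the $u$-axis at a point $P_0$. Then $e_2$ crosses the $u$-axis at a point $P$ and ends at $V$, and $e_3$ crosses the $v$-axis at a point $Q$. As $u$ reverses at the first vertex, $d_2$ has signs $(-,+)$. So does $d_3$, being a positive combination of $d_2$ and $-d_1$, and $\st(e_3)$ lies strictly between $\st(e_1)$ and $\st(e_2)$.

The image is covered by the cup with corners $P_0,Q_0$ together with the chain made of the ray above $Q$, the segments $QV$ and $VP$, and the ray to the right of $P$. If $\st(e_1)<\st(e_2)$, then $e_2$ and $e_3$ lie above the line of $e_1$. The chain is then a W for which the cup is flat, so $\|C\|\le H$. Otherwise the chain is a convex arc, and $\|C\|\le T+K$.

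Now suppose that the middle edge is not crossed. If it lies in III, apply~\eqref{eq:edge} to the two rays. If it lies in I, the pieces in I are covered by $C$ itself and each ray has at most one more live piece, so $\|C\|\le T+2S\le2T$. By symmetry, the remaining case is that it lies in IV. Split $C$ at a vertex into two parts on which $u$ is monotone. If the ray of a part passes from IV through I to II, the image of the whole part is covered by a cup. If not, the part has at most one live piece outside IV, and it contributes at most $2S\le T$.
\end{proof}

The next lemma gives a situation in which two projected pieces join end to end, and so count as one.

\begin{lemma}\label{lem:merge}
For a W, suppose that $v(P),v(Q)>0$, that $v(V)<0<u(V)$, and that $u$ is monotone along $QV\cup VP$. Then $\|QV\|+\|VP\|\le K$.
\end{lemma}

\begin{proof}
Along the two segments, $v$ is a convex function of $u$ with its minimum at $V$. The part with $u>0$ is mapped to the graph of the convex function $\sigma(v)$, which has at most three edges. The part with $u<0$, if it is live, is mapped injectively to a vertical segment descending to the left end of that graph. Together they form a convex arc.
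\end{proof}

\begin{lemma}\label{lem:W}
Let $F$ be a W with $y$-arm $Y$, and suppose that the line $u=0$ crosses the middle edge of a flat cup. Then $F$ has at most six crossings, and one of the following holds.
\begin{itemize}
\item[(a)] $\|F\|\le\max\{8S,\,2T+3S\}$ and $\|F\|+\|Y\|\le\max\{12S,\,3T+5S\}$.
\item[(b)] Up to positive factors,
\begin{equation}\label{eq:uv}
 u=y+\mu(x-\alpha),\qquad v=\nu(\beta-x)-y,\qquad \mu,\nu>0,
\end{equation}
where the line $v=0$ is full, $u(Q)<0<u(V)$, and $0<\alpha<x_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The line $u=0$ is not full, so it crosses $F$ at most twice. We use~\eqref{eq:basic} and~\eqref{eq:edge} throughout.

Suppose first that $F$ has at most four crossings. Then $\|F\|\le8S$. According as $Y$ has at most two, three, or four crossings, $\|F\|+\|Y\|$ is at most $12S$, $2T+7S$, or $4T+2S$. The last two are at most $3T+5S$, so (a) holds. From now on, we may assume that $v=0$ is full and that $u=0$ crosses $F$.

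If $u=0$ has positive slope, it crosses $F$ once, and it separates the two rays because it crosses the middle edge of the cup. If it has negative slope, let $f=\pm u$ increase in both coordinates. One of $f(P_0),f(Q_0)$ is positive, and hence so is one of $f(P),f(Q)$. If both of the latter were positive, $f$ would be positive on all of $F$, since $V$ lies above the segment $PQ$. So the line crosses exactly one ray and exactly one segment of $F$. We distinguish two cases.

\emph{Case 1: $u=0$ crosses each arm at most once.} By the previous paragraph, two of the edges that it misses lie on opposite sides of it. The one on which $u<0$ has a single live piece. Hence $\|F\|\le2T+3S$ and $\|Y\|\le T+2S$, giving (a).

\emph{Case 2: $u=0$ crosses both edges of one arm and misses the other arm.} If $u<0$ on the other arm, then $\|F\|\le2T+2S$ and $\|Y\|\le2T$, giving (a). So let $u>0$ there. Then $u=f$, $u(V)>0$, and $u<0$ at the corner of the crossed arm. If also $v<0$ at that corner, every edge has at most two live pieces, giving (a). We are left with $v(P),v(Q)>0>v(V)$, so that~\eqref{eq:uv} holds.

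If the crossed arm is the $y$-arm, then $u(Q_0)<u(Q)<0$, so $u(P_0)>0$, and (b) holds. If it is the $x$-arm, then $u(P_0)<0<u(Q_0)$, and flatness gives
\[
 \mu<y_0/x_0<\st(QV)<\st(VP).
\]
Thus $u$ is monotone along $QV\cup VP$. By Lemma~\ref{lem:merge}, $\|F\|\le T+K+2S\le2T+3S$. Also $\|Y\|\le4S\le T+2S$, so (a) holds.
\end{proof}

Alternative (b) is where the class $X$ arises.

\begin{lemma}\label{lem:X}
In alternative (b) of Lemma~\ref{lem:W}, let $E$ consist of the flat cup, the $y$-arm of the W, and the $x$-ray of the W. If $\mu<\nu$, then $\|E\|\le3T+K+2S$. If $\mu>\nu$, then $\|E\|\le X$.
\end{lemma}

\begin{proof}
Put $\lambda:=y_0/x_0$. From $Q$ to $V$, $u$ increases and $v$ decreases, so $\mu,\nu>\st(QV)>\lambda$. Since $v(P)>0$, we have $\beta>x_1$. The segment from $Q$ to $(\beta,0)$ lies in $\{v\ge0\}$ and therefore passes below $V$. This gives $y_1/\beta>\st(QV)>\lambda$. Combining it with $u(Q)<0$, we obtain
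\begin{equation}\label{eq:key}
 \lambda\beta<y_1<\mu\alpha .
\end{equation}
Use $(x',y')=(\sigma(v),\sigma(u))$ as coordinates for the image, and write
\[
 \phi(x):=u+v=\nu\beta-\mu\alpha+(\mu-\nu)x .
\]

The corner $P_0$ is mapped to a point $V'$ of the open quadrant, because $\alpha<x_0<\beta$. The $x$-ray of the cup is mapped to a segment $V'Q'$ followed by the ray above $Q'$. The middle edge is mapped to a segment $V'P'$ followed by part of the ray to the right of $P'$. If $\xi>0$ is the abscissa at which $u=0$ crosses the middle edge, then
\[
 Q'=(0,\phi(\beta)),\quad P'=(\phi(\xi),0),\quad
 \st(Q'V')=\frac\mu\nu,\quad \st(V'P')=\frac{\mu-\lambda}{\nu-\lambda}.
\]

If $\mu<\nu$, then $\st(V'P')<\st(Q'V')$, and these four edges form a convex arc. The two $y$-rays and $QV$ contribute at most $T$ each, and the $x$-ray of the W at most $2S$. This proves the first claim.

Let $\mu>\nu$. The four edges now form a W, which we call $F'$, and $\phi$ is increasing. The $x$-ray of the original W is contained in that of the cup, so a second copy of the $y$-arm of $F'$ covers its image. Three edges of $E$ remain: the two $y$-rays and $QV$. Each runs from quadrant II to quadrant IV.

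Suppose that the $y$-rays pass through I. The image of each is then covered by the cup with both intercepts equal to $\phi(0)>0$. This cup is below $F'$ because $0<\xi,\beta$, and it is flat because $1<\mu/\nu$. Condition~\eqref{eq:X} reads
\[
 \frac{\mu-\lambda}{\nu-\lambda}<\frac{\phi(\beta)}{\phi(0)}=\frac{\mu(\beta-\alpha)}{\nu\beta-\mu\alpha}.
\]
Clearing denominators turns this into $(\mu-\nu)(\mu\alpha-\lambda\beta)>0$, which holds by~\eqref{eq:key}.

Suppose that $QV$ passes through I. Its image is covered by the cup with intercepts $\phi(\xi_u)$ and $\phi(\xi_v)$, where $\xi_u$ and $\xi_v$ are the abscissas of its crossings with $u=0$ and $v=0$. The segment $QV$ lies above the line $Q_0P_0$, and $\mu>\lambda$, so $\xi_u<\xi$. Also $\xi_v<\beta$. Hence this cup is below $F'$.

Finally, an edge that passes through III has one image on each half-axis. For it we use the cup with both intercepts equal to a small $\varepsilon>0$. This cup contains all knots of $G_1$ on the two open half-axes, is flat for $F'$, and satisfies~\eqref{eq:X}. In every case, $\|E\|$ is bounded by the number of knots on a figure of class $X$.
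\end{proof}

These estimates form a closed system.

\begin{lemma}\label{lem:recursion}
Let primes denote values at $(2,w)$, and unprimed letters values at $w$. Then
\begin{align*}
 S'&\le2+T,\qquad K'\le4+K+4S,\qquad T'\le4+\max\{6S,\ H,\ T+K\},\\
 H'&\le\max\{12+6T,\ \ T'+6+8S,\ \ T'+6+2T+3S,\ \ 10+3T+K+4S,\ \ 10+X+2S\},\\
 X'&\le\max\{24+12T,\ \ T'+18+8T+4S,\ \ 3T'+10+12S,\\
 &\hspace{4.6em}3T'+10+3T+5S,\ \ 2T'+14+X+T+K\}.
\end{align*}
\end{lemma}

\begin{proof}
We apply~\eqref{eq:step}. The bounds on $S'$ and $T'$ follow from~\eqref{eq:edge} and Lemma~\ref{lem:cup}. For a convex arc, the arc itself covers the pieces in I, and two copies of each axis cover the other images. This gives the bound on $K'$.

Consider class $H$. If the middle edge of the cup is not crossed, the cup has at most $4+2T$ knots and each edge of the W at most $2+T$. This gives the first term. Otherwise Lemma~\ref{lem:W} applies, after exchanging $u$ and $v$ if necessary. Alternative (a), with the bound $T'$ for the cup, gives the second and third terms. In alternative (b), there are at most ten crossings, and the figure consists of $E$ and the edge $VP$, which is crossed once. Lemma~\ref{lem:X} gives the last two terms.

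Consider class $X$. If both lines are full, no middle edge is crossed, and we obtain $3(4+2T)+6(2+T)$, the first term. Otherwise the six edges of the W and the extra arm have at most ten crossings. By~\eqref{eq:basic} and~\eqref{eq:edge}, an edge with $j$ crossings has $\|e\|\le2S+(j-1)(T-2S)$. These six edges therefore have at most $10+4T+4S$ knots. If the middle edge of the flat cup is not crossed, the three cups add at most $2(4+2T)+T'$, giving the second term. If it is crossed, alternative (a) of Lemma~\ref{lem:W} gives the third and fourth terms.

In alternative (b), the inequalities $u(Q)<0$, $\alpha<x_0$, \eqref{eq:X}, and $v(V)<v(P)$ give, in turn,
\[
 \mu>y_1/\alpha>y_1/x_0>\st(VP)>\nu .
\]
So $\|E\|\le X$, and $u$ is monotone along $QV\cup VP$. The figure consists of $E$, two further cups, one $y$-ray, and the pair $QV,VP$. The two cups have at most $2T'$ knots. The rest has at most fourteen crossings, and by Lemma~\ref{lem:merge} its image carries at most $X+T+K$ knots. This gives the last term.
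\end{proof}

We solve the system with two inductive hypotheses.

\begin{definition}
An architecture is \emph{$s$-bounded} if $s\ge2$, $S\le s$, $H\le6s$, and $X\le13s-2$. It is \emph{$(s,t)$-bounded} if
\begin{equation}\label{eq:range}
 \frac{7s}3\le t\le\frac{12s-2}5
\end{equation}
and $(S,T,K,H,X)\le(s,\,t,\,3s,\,6s,\,6t-2s)$ coordinatewise.
\end{definition}

Condition~\eqref{eq:range} forces $s\ge6$ and $6t-2s\le13s-2$. Hence an $(s,t)$-bounded architecture is $s$-bounded.

\begin{lemma}\label{lem:induction}
\begin{itemize}
\item[(i)] Let $s=\prod_i(n_i+1)-1\ge2$. Then $m(2,w)\le2s+2$, and $(2,2,w)$ is $(6s+6,\,14s+14)$-bounded.
\item[(ii)] If $w$ is $(s,t)$-bounded, then $(2,w)$ is $(t+2)$-bounded, and $(2,2,w)$ is $(6s+6,\,6t+16)$-bounded.
\item[(iii)] If $w$ is $s$-bounded and $n\ge3$, then $(n,w)$ is $(s',t')$-bounded for $s'=n+(n+1)s$ and some $t'$.
\end{itemize}
\end{lemma}

\begin{proof}
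In the tables below, each row after the first follows from the row above by Lemma~\ref{lem:recursion}. We list the five terms of the maxima for $H$ and $X$ in their original order.

(i) The first row follows from~\eqref{eq:chen}, Lemma~\ref{lem:parity}, and the inequalities $K\le T+S$, $H\le T+4S$, and $X\le3T+6S$.
\[
\begin{array}{c|ccccc}
 &S&T&K&H&X\\ \hline
 w&s&2s&3s&6s&12s\\
 (2,w)&2s+2&6s+4&7s+4&14s+10&30s+22\\
 (2,2,w)&6s+6&14s+14&15s+16&36s+36&72s+72
\end{array}
\]
The terms are
\[
\begin{array}{l|lllll}
 H(2,w)&12s+12&14s+10&13s+10&13s+10&14s+10\\
 X(2,w)&24s+24&26s+22&30s+22&29s+22&29s+22\\
 H(2,2,w)&36s+36&30s+36&32s+34&33s+34&34s+36\\
 X(2,2,w)&72s+72&70s+72&66s+76&70s+74&71s+72
\end{array}
\]
and the pair $(6s+6,14s+14)$ satisfies~\eqref{eq:range}.

(ii) Here the table is
\[
\begin{array}{c|ccccc}
 &S&T&K&H&X\\ \hline
 w&s&t&3s&6s&6t-2s\\
 (2,w)&t+2&6s+4&7s+4&6t+12&2s+12t+24\\
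 (2,2,w)&6s+6&6t+16&7s+4t+16&36s+36&36t-12s+84
\end{array}
\]
and the terms are
{\small\[
\begin{array}{l|lllll}
 H(2,w)&6t+12&14s+10&9s+2t+10&7s+3t+10&6t+10\\
 X(2,w)&12t+24&10s+8t+22&30s+22&23s+3t+22&13s+7t+22\\
 H(2,2,w)&36s+36&14t+38&12s+9t+36&25s+4t+34&2s+14t+38\\
 X(2,2,w)&72s+72&48s+10t+74&30t+82&18s+23t+80&15s+24t+78.
\end{array}
\]}%
The comparisons for $H(2,2,w)$ use the upper bound in~\eqref{eq:range}, and those in the other three lines use the lower bound. Condition~\eqref{eq:range} also gives $2s+12t+24\le13(t+2)-2$ and $7s+4t+16\le3(6s+6)$, and it is inherited by $(6s+6,6t+16)$.

(iii) Each piece cut by the first layer carries at most $s$ knots. Counting crossings and pieces gives $S\le s'$, $T\le2s'+s$, and $K\le2s'+2s$ at $(n,w)$.

Take a figure of class $H$ or $X$, and suppose that all $n$ lines are full. There are then $6n$ or $12n$ crossings. Every edge has exactly one piece that lies on the same side of all the lines as the origin. The first layer acts on these pieces by a single affine map, so together they carry at most $H(w)$ or $X(w)$ knots. The totals are at most
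\[
 6n+6ns+6s=6s'\qquad\text{and}\qquad12n+12ns+13s-2=12s'+s-2 .
\]
A line that is not full has at most four crossings with a figure of class $H$, and at most ten with one of class $X$. If there is such a line, the totals are at most
\[
 6n-2+(6n+5)s\le6s'\qquad\text{and}\qquad12n-2+(12n+13)s=12s'+s-2 .
\]
Put $t':=(14s'+s-2)/6$, so that $6t'-2s'=12s'+s-2$. Since $s\ge2$ and $s'\ge4s+3$, the pair $(s',t')$ satisfies~\eqref{eq:range}, and $T\le t'$ and $K\le3s'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Placing a block in front of an architecture changes $M$ to $a+bM$. For a run of length $2k$, this map is the $k$-th iterate of $M\mapsto6M+6$. For a run of length $2k+3$, it is $M\mapsto14M+16$ followed by that iterate.

Let $w$ be regular. If it has no run, use~\eqref{eq:chen}. Otherwise let $w_0$ consist of the layers after the last run, and let $r$ be the length of that run. If $r=1$, the run is the only one, and Lemma~\ref{lem:induction}(i) with~\eqref{eq:submult} gives~\eqref{eq:bound}.

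Let $r\ge2$. By parts (i) and (ii) and induction, for each even $j\ge2$ the architecture $(2^{[j]},w_0)$ is $(s,t)$-bounded with
\[
 s=M(2^{[j]},w_0),\qquad t+2=M(2^{[j+1]},w_0).
\]
Hence $(2^{[r]},w_0)$ is $M(2^{[r]},w_0)$-bounded for either parity of $r$. Now add the remaining layers from right to left. Part (iii) applies to each layer of width at least three. Every remaining run stands directly in front of such a layer and has even length, so part (ii) applies to it, two layers at a time. At each step $s$ is the current value of $M$. This proves~\eqref{eq:bound}.

For general $w$, cut the architecture just before each run, and apply~\eqref{eq:submult}. Every part is regular. Every block satisfies $b\le a+1\le3b/2$. For $j<h$, the part beginning with run $j$ therefore has at most
\[
 a+1+b(\Pi_j-1)\le b\,\Pi_j\Bigl(1+\frac1{2\Pi_j}\Bigr)
\]
linear pieces, where $a,b$ belong to the run. Note that $b\,\Pi_j$ is the product of the numbers $b$ over the blocks of this part. The part before the first run is bounded by the corresponding product, by~\eqref{eq:chen}. On the other hand, placing a block in front multiplies $M+1$ by at least its $b$. Starting from the last part, we obtain~\eqref{eq:general}.
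\end{proof}

\begin{remark}
Suppose that there is a single run, of length one. Let $\Pi$ and $\Pi'$ be the products of $n_i+1$ before and after it. Then $M+1=\Pi(2\Pi'+1)$, whereas~\eqref{eq:chen} allows $3\Pi\Pi'$ linear pieces. One bottleneck of width two thus costs nearly a third of the knots when the later layers are wide.
\end{remark}

\section{Tightness of the upper bound}\label{sec:tight}

We build one scalar function for each block and compose these functions. The use of composition to replicate knots goes back to \citet{Montufar14} and \citet{Telgarsky15}.

\begin{definition}
An \emph{$(a,b)$-fold} is a linear spline $\Reals\to\Reals$ that has no constant piece, has at least $a$ knots, and has $b$ distinct pieces whose images contain a common open interval.
\end{definition}

\begin{lemma}\label{lem:compose}
If $f$ is an $(a,b)$-fold and $g$ is an $(a',b')$-fold, then $g\circ A\circ f$ is an $(a+ba',\,bb')$-fold for some affine map $A$.
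\end{lemma}

\begin{proof}
Let $J$ and $J'$ be bounded common intervals for $f$ and $g$. Choose $A$ so that $A(J)$ contains all knots of $g$ and the $b'$ preimages of $J'$, and so that $A\circ f$ sends no knot of $f$ to a knot of $g$. The knots of $f$ survive because $g$ has no constant piece. Each of the $b$ pieces of $f$ receives a copy of every knot of $g$ and of the $b'$ preimages.
\end{proof}

\begin{lemma}\label{lem:folds}
One layer of width $n\ge3$ computes an $(n,n+1)$-fold. One, two, and three layers of width two compute a $(2,2)$-fold, a $(6,6)$-fold, and a $(16,14)$-fold, respectively.
\end{lemma}

\begin{proof}
For $n\ge3$ we use the sawtooth of \citet[Lemma~3]{Chen16},
\[
 \tfrac32\sigma(z)-\sigma(z-1)+\sigma(2-z)+\sum_{j=4}^n(-1)^{j+1}\sigma(z-j+1).
\]
Its knots are $0,\dots,n-1$ and its slopes are $-1,\frac12,-\frac12,\frac12,\dots$, so every piece covers $(2,\frac52)$. The function $\sigma(1-z)+2\sigma(z)$ has slopes $-1,1,2$ and is a $(2,2)$-fold. The other two folds are the functions $f_2$ and $f_3$ verified in Section~\ref{sec:example}.
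\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Composing scalar networks concatenates their architectures, since adjacent affine maps merge. For a run of length $2k$, compose $k$ copies of the $(6,6)$-fold. For a run of length $2k+3$, follow these copies by the $(16,14)$-fold. By Lemmas~\ref{lem:compose} and~\ref{lem:folds}, each block then computes an $(a,b)$-fold with its own numbers $a,b$. The only exception is a final layer of width two, for which the $(2,2)$-fold suffices because the last $b$ does not occur in~\eqref{eq:M}. Composing all the blocks gives at least $M(w)$ knots.
\end{proof}

Taking all widths equal to two gives the following.

\begin{corollary}\label{cor:two}
The maximum number of knots with $l$ hidden layers of width two is $6$ if $l=2$, and is otherwise
\[
 \frac{16\cdot6^{(l-1)/2}-6}5\quad(l\text{ odd}),\qquad
 \frac{226\cdot6^{(l-4)/2}-6}5\quad(l\ge4\text{ even}).
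\]
\end{corollary}

Since $\sqrt6<4^{2/3}$, width three is the better choice for most of a deep network. Width two is better for the last few layers, as we now show.

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
For an architecture with $N$ neurons, put $R(w):=m(w)+1$ and $e(w):=R(w)/4^{N/3}$. By~\eqref{eq:submult}, $e$ is submultiplicative. Write $e_r:=e(2^{[r]})$. The architectures named in the theorem are regular, and their values of $e$ are $e_1$, $e_3$, and $e_5$. It remains to show that none does better.

\emph{Widths at least two.} Cut $w$ after each layer of width at least three. The parts have the form $(2^{[r]},n)$ with $r\ge0$ and $n\ge3$, except possibly for a final part $2^{[r]}$. Theorems~\ref{thm:bound} and~\ref{thm:tight} give the following values, with $e$ rounded.
\[
\begin{array}{c|cccccc}
 r&0&1&2&3&4&5\\ \hline
 R(2^{[r]})&&3&7&19&45&115\\
 e_r&&1.1906&1.1024&1.1875&1.1161&1.1320\\
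 R(2^{[r]},3)&4&9&25&59&151&355\\
 e(2^{[r]},3)&1&0.8929&0.9843&0.9219&0.9363&0.8736
\end{array}
\]
For $r\ge3$, increasing $r$ by two changes $R$ to $6R+1<4^{4/3}R$, and so lowers $e$. Increasing $n$ by one multiplies $R$ by at most $5/4$, and $e$ by less than $0.8$. Thus every part $(2^{[r]},n)$ has $e\le1$, and has $e<0.94$ unless it is $(3)$ or $(2,2,3)$. In particular, $e(w)\le e_1$.

Suppose that $e(w)>e_5$. Since $0.94e_1<e_5$, the architecture consists of parts $(3)$ and $(2,2,3)$ followed by $(2)$ or $(2,2,2)$. It is therefore regular. Reading from the right, a part $(3)$ preserves $e$, while a part $(2,2,3)$ multiplies it by $(24+1/R)/4^{7/3}$.

With the ending $(2,2,2)$, this factor is below $0.948$, and $0.948e_3<e_5$. So no part $(2,2,3)$ occurs, $N\equiv0\pmod3$, and $e(w)=e_3$. With the ending $(2)$, the factor is below $0.96$, and $0.96^2e_1<e_5$. So at most one such part occurs. If one occurs, then $N\equiv0\pmod3$ and $e(w)<0.96e_1<e_3$. If none occurs, then $N\equiv2\pmod3$ and $e(w)=e_1$. This proves the theorem for widths at least two.

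\emph{A layer of width one.} Write $w=(w',1,w'')$, where $w'$ has no layer of width one. Either of $w',w''$ may be empty, in which case its $R$ and $e$ equal $1$. Let them have $N'$ and $N''$ neurons, and let $g$ be the input to the single neuron.

We claim that $g$ takes any given value in the interior of at most $c:=4^{N'/3}$ nonconstant pieces. If it does so in $q$ pieces, then appending a layer with $n$ knots near that value shows that $m(w',n)\ge qn$. Cut $(w',n)$ as above. All parts but the last have $e\le1$. The last, $(2^{[r]},n)$, has $bn+O(1)$ pieces, where $b\le6^{r/2}\le4^{2r/3}$. Letting $n\to\infty$ gives $q\le c$.

The single neuron creates $q\le c$ knots, each an endpoint of a component of $\{g<0\}$. At least $q/2-1$ of these components are bounded, and each bounded one contains a knot of $g$ that is erased; compare \citet[Remark~3.2]{Plonka22}. Each knot of the remaining network is then copied at most $c$ times. Therefore
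\[
 R(w)\le R(w')+\frac c2+1+c\,\bigl(R(w'')-1\bigr).
\]
Using $e(w')\le e_1$, we obtain
\[
 e(w)\le0.63\bigl(e(w'')+0.691\cdot4^{-N''/3}\bigr)+4^{-N/3}.
\]
If $w''$ is empty, or if it is nonempty with $e(w'')\le1.26$, this gives
\begin{equation}\label{eq:one}
 e(w)\le1.07+4^{-N/3}.
\end{equation}
In turn, \eqref{eq:one} gives $e(w)\le1.26$. This is immediate for $N\ge4$, and for $N=1,2,3$ it follows because the integer $R(w)$ is at most $2,3,5$. Since also $e_1<1.26$, induction on $N$ proves~\eqref{eq:one} for every architecture with a layer of width one. For $N\ge8$ it yields $e(w)<1.1<e_5$.
\end{proof}

\section{Example construction with width two}\label{sec:example}

We now exhibit the two remaining folds of Lemma~\ref{lem:folds}, and extend them to an optimal network with four layers. With input $z$, let the first layer compute $\sigma(1-z)$ and $\sigma(z)$, and let the second compute
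\begin{align*}
 x&=\sigma\bigl(836-789\,\sigma(1-z)-792\,\sigma(z)\bigr),\\
 y&=\sigma\bigl(-803+789\,\sigma(1-z)+810\,\sigma(z)\bigr).
\end{align*}
Before rectification, the second layer follows the line on which the coordinates sum to $33$ until it reaches $(47,-14)$. It then goes to $(44,7)$ and leaves in the direction $(-44,45)$. Hence the curve $(x,y)$ comes down the $y$-axis, passes through the vertices
\begin{equation}\label{eq:vertices}
 (0,33),\quad(33,0),\quad(47,0),\quad(45,0),\quad(44,7),\quad(0,52),
\end{equation}
and returns up the $y$-axis.

The function $f_2:=2x+y$ takes the values $33,66,94,90,95,52$ at these vertices and tends to $+\infty$ at both ends. Five of the vertices are strict local extrema. At the remaining one, $(33,0)$, the slope in $z$ changes from $789$ to $1578$. Six of the seven pieces cover the interval $(90,94)$, so $f_2$ is a $(6,6)$-fold.

For three layers, take
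\[
 f_3:=3\,\sigma(3x+y-73)+5\,\sigma(92-2x-y).
\]
The two new lines cross the seven edges of the curve $2,1,1,1,1,2,2$ times. Each of these ten crossings is a knot, because exactly one neuron switches there. The values of $f_3$ at the crossings and, in bold, at the vertices~\eqref{eq:vertices} are, in order,
\[
 57,\ 95,\ \mathbf{295},\ 195,\ \mathbf{208},\ 195,\ \mathbf{204},\ 195,\ \mathbf{196},\ \tfrac{954}5,\ \mathbf{198},\ \tfrac{7731}{43},\ \tfrac{4295}{29},\ \mathbf{200},\ 95,\ 57 .
\]
The function tends to $+\infty$ at both ends, and no piece is constant. Every bold value is at least $196$, and every other value is at most $195$. Thus the six vertices are strict local maxima, and the interval $(195,196)$ is covered twice along each of the seven edges. So $f_3$ is a $(16,14)$-fold.

Finally, the network
\[
 f_4:=\sigma(195.6-f_3)+2\,\sigma(f_3-195.3)
\]
has four hidden layers of width two and $16+2\cdot14=44$ knots, which is optimal by Corollary~\ref{cor:two}. For this architecture, \eqref{eq:chen} allows $80$ knots, and the seven-piece bound of \citet{Fan23} allows $48$.

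\section{Conclusion}\label{sec:conclusion}

We have extended the exact count of knots to networks with layers of width two. The maximum is~\eqref{eq:M} for every regular architecture, and in particular for all nonincreasing widths with $n_l\ge2$. A long string of width-two layers contributes a factor of $\sqrt6$ per layer, in place of the factor $3$ in~\eqref{eq:chen}. These counts also identify the best layered architecture for any budget of at least eight neurons.

Some cases are not settled. For irregular architectures, we do not know whether $M(w)$ is the exact maximum, and Theorems~\ref{thm:bound} and~\ref{thm:tight} leave the gap displayed in~\eqref{eq:general}. Layers of width one are excluded from those two theorems, although Theorem~\ref{thm:budget} allows them. Finally, our argument concerns curves, and it does not give an exact count of linear regions for several inputs.

\end{document}
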